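# One Stepsize Change Can Destroy the Linear Speedup of Push-Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, stochastic Push-Pull on a static network attains the rate of minibatch SGD. We ask how far this extends to stepsizes that are shared by all nodes, stay within a factor of three, and are chosen from past samples. We prove matching upper and lower bounds on the worst-case error over classes of such rules. The setting is smooth nonconvex objectives, finite-variance noise, primitive mixing matrices and large horizons $T$.

A single data-dependent halving of the stepsize replaces the number of nodes $n$ by an explicit quantity $n_\star\le n$. This quantity can be exponentially small in $n$ on a bounded-degree digraph with degree weights. Retuning every $m$ iterations creates an error floor of order $m^{-2}$, so linear speedup survives exactly when $m$ grows at least like $T^{1/4}$. Both rates are tight up to absolute constants on every network. Both effects vanish exactly when the row-stochastic matrix is doubly stochastic.

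## 1 Introduction

Consider $n$ nodes that minimize $f=\frac1n\sum_i f_i$ from stochastic gradients. Push-Pull [3, 4] mixes the models with a row-stochastic matrix $A$ and tracks the gradients with a column-stochastic matrix $B$.

### 1.1 Linear speedup of Push-Pull

For a constant stepsize, Push-Pull has the rate $O(1/\sqrt{nT})$ [1, 2, 5]. The analysis in [2] has two stages. A one-step descent argument gives a bound with a noise floor that does not shrink with the stepsize [2, Theorem 1]. Descent over windows of $m$ steps reduces this floor to order $\sigma^2/m^2$, and $m\propto(nT)^{1/4}$ then gives linear speedup ([2, Theorem 4]; see also [1, Theorem 5]).

For constant stepsizes the floor and the window are artifacts of the proof. Wang et al. [6] obtain an $O(1/T)$ remainder and a matching lower bound. They also show that deterministic periodic *networks* can reduce the effective number of nodes while keeping the rate $T^{-1/2}$. Their stepsize is deterministic and constant.

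### 1.2 Data-dependent stepsizes

Correlation between a stepsize and the gradients it multiplies is a known cause of failure for Adam [7]. It can also enter through a momentum buffer [8]. On doubly stochastic networks with bounded gradients, Chen et al. [9] show that disagreement between the nodes' stepsizes can prevent convergence. For methods that synchronize stepsizes, they bound the bias by the total variation of the adaptive scaling.

These works suggest two precautions: use one stepsize for all nodes, and fix it before drawing the current sample. For minibatch SGD with stepsizes in a fixed range, they suffice.

### 1.3 Motivation and main results

The descent inequality of [2] is applied one window at a time. This raises two questions.

- **Q1.** Does linear speedup survive one change of the stepsize, at a time chosen from the data?
- **Q2.** Does it survive a change at the start of every window, and how short can the windows be?

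Table 1 gives the answers. The answer to Q1 is no in general. The answer to Q2 is yes, provided the windows have length of order at least $T^{1/4}$. For such rules the noise floor, the $m^{-2}$ law and the window length in [2] all have the optimal order.

| Stepsize rules | Worst-case error for large $T$ | Result |
|---|---|---|
| Constant | $\sigma\sqrt{L\Delta/(nT)}$ | known [1, 5, 6] |
| One halving, or all monotone rules | $\sigma\sqrt{L\Delta/(n_\star T)}$ | Theorem 1 |
| Retuned within $1\pm\epsilon$ every $m$ steps | $\sigma\sqrt{L\Delta/(nT)}+\min\{L\Delta,\epsilon^2\Gamma_m^2\sigma^2/m^2\}$ | Theorem 2 |
| Total variation at most $N$ | $T^{-1/2}+N/T$ | Theorem 3 |

*Table 1. The quantities $n_\star$ and $\Gamma_m$ are defined in (2). The first three rows are tight up to absolute constants. The last assumes that $A$ is not doubly stochastic and hides network and problem constants.*

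The cause is that a sample does not enter the weighted model average with its final weight. The tracker corrects the weight over later iterations. If the stepsize changes in between, part of the initial error becomes permanent.

All lower bounds use identical one-dimensional quadratics. Theorem 1 uses rare large gradient errors whose law depends on $T$, and Remark 1 shows that some such feature is necessary. The floor in Theorem 2 already occurs with Gaussian noise.

## 2 Notations

Let $n\ge2$. The matrices $A$ and $B$ are primitive, with positive probability vectors satisfying $\pi_A^\top A=\pi_A^\top$ and $B\pi_B=\pi_B$. Put
$$A_\infty=\mathbb 1\pi_A^\top,\qquad B_\infty=\pi_B\mathbb 1^\top,\qquad c=n\pi_A^\top\pi_B .$$
By the Perron–Frobenius theorem, $A^j-A_\infty$ and $B^j-B_\infty$ decay geometrically.

Bold letters denote $n\times d$ matrices with one row per node, and a bar denotes the average row. The rows of $\mathbf h^{(k)}$ are $\nabla f_i(x_i^{(k)})$. The stochastic gradients are $\mathbf g^{(k)}=\mathbf h^{(k)}+\mathbf e^{(k)}$. These sequences are zero at index $-1$. The algorithm is
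$$\mathbf x^{(k+1)}=A\mathbf x^{(k)}-\alpha a_k\mathbf y^{(k)},\qquad \mathbf y^{(k+1)}=B\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)},\tag{1}$$
with $\mathbf x^{(0)}=\mathbb 1w^{(0)}$ and $\mathbf y^{(0)}=\mathbf g^{(0)}$. Write $w^{(k)}=\pi_A^\top\mathbf x^{(k)}$ and $\eta=c\alpha$. Let $\mathcal F_k$ be the information available before $\mathbf g^{(k)}$ is drawn.

**Instances.** Fix $L,\Delta,\sigma>0$. Each $f_i$ is $L$-smooth and satisfies $f_i(w^{(0)})-\inf f_i\le\Delta$. Hence $\|\mathbf h^{(0)}\|_F^2\le2nL\Delta$. Given $\mathcal F_k$, the rows of $\mathbf e^{(k)}$ are independent and centered, with second moments at most $\sigma^2$.

**Rules.** A rule is a sequence of $\mathcal F_k$-measurable numbers $a_k\in[\frac12,\frac32]$. We use three classes.

- $\mathcal H$ contains the rules that start at $1$ and change at most once, to $\frac12$.
- $\mathcal V_N$ contains the rules with $\sum_{k\ge1}|a_k-a_{k-1}|\le N$. Thus $\mathcal V_1$ contains $\mathcal H$ and every monotone rule.
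- $\mathcal W_{m,\epsilon}$, for $0\le\epsilon\le\frac12$, contains the rules with $a_k=1+\epsilon_s$ for $sm\le k<(s+1)m$, where $|\epsilon_s|\le\epsilon$. Every rule lies in $\mathcal W_{1,1/2}$.

**Error.** For a sequence $u$ put $\|u\|_T^2=\frac1T\sum_{k=0}^{T-1}\mathbb E\|u^{(k)}\|_F^2$. Define
$$G=\|\nabla f(w)\|_T,\qquad \mathcal R_T(\mathcal S)=\inf_{\alpha>0}\ \sup\,G^2,$$
where the supremum is over all instances and all rules in $\mathcal S$.

**Network quantities.** Let $\omega_j^\top=\pi_A^\top B^j/c$ and $q_j=\omega_j-\mathbb 1/n$. Then $q_j^\top=\pi_A^\top(B^j-B_\infty)/c$ decays geometrically. Put $\bar\omega_i=\sup_{j\ge0}\omega_{j,i}$ and
$$\frac1{n_\star}=\sum_{i=1}^n\bar\omega_i^2,\qquad \Gamma_m^2=\sum_{j\ge0}\|q_{j+m}-q_j\|^2,\qquad \Gamma_\infty^2=\sum_{j\ge0}\|q_j\|^2.\tag{2}$$
Under a constant stepsize, $\eta\omega_{j,i}$ is the total weight given to a sample of node $i$ in the first $j+1$ updates of $w$ that use it.

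**Constants.** The symbols $\lesssim$ and $\asymp$ hide absolute constants. The letter $C$ denotes constants that depend only on $(A,B)$. After these we choose a small $\lambda\in(0,1]$ and then a large $C_0$, both depending only on $(A,B)$. Set
$$T_0=C_0\max\{\sigma^2/(L\Delta),\ L\Delta/\sigma^2\}.$$
We do not optimize $C_0$.

## 3 Analysis: Basic

### 3.1 Rolling Sum Lemma

We use the following form of [2, Lemma 1].

**Lemma 1.** If $v^{(k)}=\sum_{j=0}^kM_ju^{(k-j)}$ with deterministic matrices $M_j$, then $\|v\|_T\le\big(\sum_j\|M_j\|_2\big)\|u\|_T$.

*Proof.* Use the triangle inequality. Delaying a sequence and padding it with zeros does not increase $\|\cdot\|_T$. ∎

### 3.2 Basic Transformation

Unrolling the tracker gives
$$\mathbf y^{(k)}=B_\infty\mathbf g^{(k)}+\sum_{j=0}^k(B^j-B_\infty)(\mathbf g^{(k-j)}-\mathbf g^{(k-j-1)}).\tag{3}$$
Define the $\mathcal F_k$-measurable vectors
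$$\zeta^{(k)}=\sum_{j=0}^{k-1}q_j^\top\mathbf e^{(k-1-j)},\qquad r^{(k)}=\bar h^{(k)}-\nabla f(w^{(k)})+\sum_{j=0}^kq_j^\top(\mathbf h^{(k-j)}-\mathbf h^{(k-j-1)}).$$
Then $\mathbb E\|\zeta^{(k)}\|^2\le\sigma^2\Gamma_\infty^2$. Multiplying (1) and (3) by $\pi_A^\top$ yields
$$w^{(k+1)}=w^{(k)}-\eta a_k\big(\nabla f(w^{(k)})+r^{(k)}+\bar e^{(k)}+\zeta^{(k+1)}-\zeta^{(k)}\big).\tag{4}$$

**Lemma 2.** We have $|q_{j,i}|\le\bar\omega_i$, $\Gamma_m\to\Gamma_\infty$, and $\Gamma_\infty\le C\Gamma_m$ for all $m\ge1$. If $A$ is doubly stochastic, then $n_\star=n$ and all $\Gamma_m=0$. Otherwise $n_\star<n$ and $\inf_m\Gamma_m>0$.

*Proof.* Both $\omega_{j,i}$ and its limit $1/n$ lie in $[0,\bar\omega_i]$. Also $|\Gamma_m-\Gamma_\infty|^2\le\sum_{j\ge m}\|q_j\|^2\to0$.

If $A$ is doubly stochastic, then $\pi_A=\mathbb 1/n$ and $c=1$, so every $q_j=0$.

Otherwise $\omega_0$ is not constant. Since $\omega_0^\top\pi_B=1/n$ and $\pi_B>0$, some entry of $\omega_0$ exceeds $1/n$. Hence $n_\star<n$ and $q_0\ne0$. If $\Gamma_m=0$, then $q_0=q_m=q_{2m}=\cdots$, contradicting $q_j\to0$. So $(\Gamma_m)$ is a positive sequence with a positive limit. ∎

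### 3.3 Consensus Lemma

**Lemma 3.** For every rule, if $\alpha L\le\lambda$, then
$$\|r\|_T\le C\alpha L(\|\mathbf e\|_T+G)+C\|\mathbf h^{(0)}\|_F/\sqrt T.$$
This also holds on each sample path, with the expectations removed.

*Proof.* Let $\Delta_x^{(k)}=\mathbf x^{(k)}-\mathbb 1w^{(k)}$. From (1),
$$\Delta_x^{(k+1)}=-\alpha\sum_{j=0}^k(A^j-A_\infty)a_{k-j}\mathbf y^{(k-j)},\qquad \mathbf x^{(k+1)}-\mathbf x^{(k)}=(A-I)\Delta_x^{(k)}-\alpha a_k\mathbf y^{(k)}.$$
Put $\mathbf d^{(k)}=\mathbf h^{(k)}-\mathbf h^{(k-1)}$. Lemma 1 and smoothness give
$$\|\bar h-\nabla f(w)\|_T+\|\mathbf d\|_T+\|r\|_T\le C\alpha L\|\mathbf y\|_T+C\|\mathbf h^{(0)}\|_F/\sqrt T.$$
Applying Lemma 1 to (3) now gives
$$\|\mathbf y\|_T\le C\big(G+\|\mathbf e\|_T+\|\mathbf h^{(0)}\|_F/\sqrt T+\alpha L\|\mathbf y\|_T\big).$$
For small $\lambda$ the last term is absorbed on the left, and the claim follows. No distributional property of the noise was used. ∎

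### 3.4 Descent Lemma

We apply descent to a corrected sequence $z$, as [6] does for constant stepsizes. Here the correction leaves a bias $p$ and jumps $\delta_k\zeta^{(k)}$.

**Lemma 4.** Let $\alpha L\le\lambda$. Suppose that $z^{(0)}=w^{(0)}$, $\|z-w\|_T\le C\eta\sigma$, and
$$z^{(k+1)}=z^{(k)}-\eta\big[a_k(\nabla f(w^{(k)})+r^{(k)})+\theta_k^\top\mathbf e^{(k)}+p^{(k)}-\delta_k\zeta^{(k)}\big].\tag{5}$$
Here $\theta_k\in\mathbb R^n$, $p^{(k)}\in\mathbb R^d$ and $\delta_k\in\mathbb R$ are square integrable and $\mathcal F_k$-measurable, with $\sum_k|\delta_k|\le1$. Then
$$G^2\lesssim\frac\Delta{\eta T}+\eta L\sigma^2\Big(\frac1n+\|\theta\|_T^2\Big)+\|p\|_T^2+\frac{\eta L}T\,\mathbb E\sum_{k<T}|\delta_k|\|\zeta^{(k)}\|^2.$$

*Proof.* Normalize $\inf f=0$, so that $\|\nabla f\|^2\le2Lf$. For $|\delta|\le1$, smoothness and Young's inequality give
$$f(u+\delta v)\le(1+|\delta|)f(u)+L|\delta|\|v\|^2.$$
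Let $\tilde z^{(k+1)}=z^{(k+1)}-\eta\delta_k\zeta^{(k)}$ and $W_k=\prod_{t<k}(1+|\delta_t|)^{-1}\in[\frac13,1]$. Then
$$W_{k+1}f(z^{(k+1)})\le W_kf(\tilde z^{(k+1)})+L\eta^2|\delta_k|\|\zeta^{(k)}\|^2.$$
Put $b^{(k)}=\nabla f(w^{(k)})-\nabla f(z^{(k)})+r^{(k)}+p^{(k)}/a_k$. Since $\eta a_kL\le1$, smoothness gives
$$\mathbb E[f(\tilde z^{(k+1)})\mid\mathcal F_k]\le f(z^{(k)})-\frac{\eta a_k}2\|\nabla f(z^{(k)})\|^2+\frac{\eta a_k}2\|b^{(k)}\|^2+\frac{L\eta^2\sigma^2}2\|\theta_k\|^2.$$
The weight $W_k$ is $\mathcal F_k$-measurable. Combining the last two inequalities and summing, we obtain
$$\frac1{12}\|\nabla f(z)\|_T^2\le\frac\Delta{\eta T}+\frac34\|b\|_T^2+\frac{\eta L\sigma^2}2\|\theta\|_T^2+\frac{\eta L}T\,\mathbb E\sum_{k<T}|\delta_k|\|\zeta^{(k)}\|^2.$$
By Lemma 3 and the bound on $z-w$,
$$G\le\|\nabla f(z)\|_T+C\alpha L\sigma,\qquad \|b\|_T\le2\|p\|_T+C\alpha L(\sigma+G)+C\sqrt{L\Delta/T}.\tag{6}$$
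For small $\lambda$, the term $C\alpha^2L^2G^2$ is absorbed on the left. Moreover $C\alpha^2L^2\sigma^2\le\eta L\sigma^2/n$ and $CL\Delta/T\le\Delta/(\eta T)$. ∎

### 3.5 Lower Bound: Basic

**Lemma 5.** Let $T\ge T_0$ and $\alpha>0$. There is a noiseless instance on which every rule has $G^2\gtrsim\min\{L\Delta,\Delta/(\eta T)\}$.

*Proof.* Take $f_i(x)=\mu x^2/2$ with $\mu=\min\{L,1/(\eta T)\}$. Start where the gradient is $\gamma=\sqrt{2\mu\Delta}$, and argue on each sample path. Since $\alpha\mu\le1/(cT)$, Lemma 3 with smoothness constant $\mu$ gives $\|r\|_T\le CG/T+C\gamma/\sqrt T$.

Choose $k<T$ with $|\mu w^{(k)}|\le G$. By (4),
$$\gamma\le G+\tfrac32\eta\mu T(G+\|r\|_T)\le3G+\gamma/2.$$
Hence $G^2\ge\mu\Delta/18$. ∎

## 4 Convergence Analysis: One Change

### 4.1 Technical Lemmas

**Lemma 6.** $\ \mathbb E\max_{k<T}\|\zeta^{(k)}\|^2\le2T\sigma^2/n_\star+C\sigma^2\sqrt T$.

*Proof.* Put $Q=\sum_{i,j}|q_{j,i}|$, $\ell=\sigma T^{1/4}$, and $X_{i,t}=\|e_i^{(t)}\|\,1\{\|e_i^{(t)}\|>\ell\}$. Then $\mathbb E[X_{i,t}\mid\mathcal F_t]\le\sigma^2/\ell$. For $(i,t)\ne(i',t')$ this gives
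$$\mathbb E[X_{i,t}X_{i',t'}]\le\sigma^4/\ell^2,$$
by conditional independence if $t=t'$ and by the tower property otherwise. Next,
$$\|\zeta^{(k)}\|^2\le2Q^2\ell^2+2\Big(\sum_i\sum_{t<k}|q_{k-1-t,i}|X_{i,t}\Big)^2.$$
Expand the last square. By Lemma 2, its diagonal part is at most $\sum_i\bar\omega_i^2\sum_{t<T}\|e_i^{(t)}\|^2$. This bound does not depend on $k$, and its mean is at most $T\sigma^2/n_\star$.

For each $k$, the off-diagonal part is nonnegative and has mean at most $Q^2\sigma^4/\ell^2$. Bounding its maximum over $k$ by its sum proves the lemma with $C=4Q^2$. ∎

Fix an integer $J$, depending only on the network, such that for every $i$,
$$\omega_{j,i}\ge\frac1{2n}\ \text{ for all } j\ge J,\qquad \max_{j\le J}\omega_{j,i}\ge\frac{\bar\omega_i}2.$$
Let $S=\sigma\sqrt{nT}$. Given lags $j_1,\dots,j_n\in\{0,\dots,J\}$, the *halving rule* starts at $1$ and waits for the first sample with $\|g_i^{(t)}\|\ge S$, breaking ties by node index. It then sets $a_k=\frac12$ for all $k>t+j_i$. This rule belongs to $\mathcal H$.

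**Lemma 7.** Put $v_i=\omega_{j_i,i}+1/n$ for the halving rule, and $v_i=1/n$ for the constant rule $a_k\equiv1$. For either rule, every $T\ge T_0$ and every $\alpha>0$, some instance has
$$G^2\gtrsim\|v\|\,\sigma\sqrt{L\Delta/T}.$$

*Proof.* Note that $n^{-1/2}\le\|v\|\le C$. If $\eta LT<8$, Lemma 5 gives $G^2\gtrsim L\Delta$, which suffices for $T\ge T_0$. Assume now that $\eta LT\ge8$.

Take $f_i(x)=\mu x^2/2$ with $\mu=\min\{L,\lambda/\alpha\}$, and $w^{(0)}=0$. Let the noises be independent, equal to each of $\pm S$ with probability $1/(2nT)$, and zero otherwise. Their variance is $\sigma^2$. Put $H=\lceil1/(\eta\mu)\rceil$. Since $8/T\le\eta\mu\le c\lambda$, we have
$$J\le H\le2/(\eta\mu)\le T/4.$$

For $t<T/2$, let $E_{i,t}$ be the event that $e_i^{(t)}$ is the only nonzero noise before time $T$. These events are disjoint, and each has probability at least $1/(3nT)$.

Work on $E_{i,t}$, and put $U^2=\sum_{k<T}(\mu w^{(k)})^2$. All models are zero up to time $t$, so the halving rule is triggered at $(i,t)$. With $\omega_{-1}=0$, the noise term of (4) at time $t+j$ equals $e_i^{(t)}(\omega_{j,i}-\omega_{j-1,i})$. For $l\ge H$,
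$$\sum_{j=0}^la_{t+j}(\omega_{j,i}-\omega_{j-1,i})=\begin{cases}\frac12(\omega_{j_i,i}+\omega_{l,i})&\text{for the halving rule,}\\ \omega_{l,i}&\text{for the constant rule.}\end{cases}$$
In both cases the sum is at least $v_i/4$.

Choose $l\in[H,2H-1]$ with $|\mu w^{(t+l+1)}|\le U/\sqrt H$. This is possible because $t+2H<T$. Sum (4) from $t$ to $t+l$. Cauchy–Schwarz and the pathwise form of Lemma 3 give
$$\frac{Sv_i}4\le\frac U{\eta\mu\sqrt H}+\sqrt{2H}\big(U+C\alpha\mu(S+U)\big)\le\frac{5U}{\sqrt{\eta\mu}}+C\sqrt\lambda\,S.$$
For small $\lambda$ we have $C\sqrt\lambda\le1/(8n)\le v_i/8$. Hence $U\ge Sv_i\sqrt{\eta\mu}/40$ on $E_{i,t}$. Summing over these events,
$$G^2=\frac{\mathbb EU^2}T\gtrsim\eta\mu\sigma^2\|v\|^2.$$

Taking the worse of this instance and that of Lemma 5, we get
$$G^2\gtrsim\frac\Delta{\eta T}+\min\{\eta L,c\lambda\}\sigma^2\|v\|^2\ge\min\Big\{\|v\|\sigma\sqrt{L\Delta/T},\ c\lambda\sigma^2\|v\|^2\Big\}.$$
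For $T\ge T_0$ the first entry is the smaller one. ∎

### 4.2 Main Theorem

**Theorem 1.** On every network of Section 2, for all $T\ge T_0$,
$$\mathcal R_T(\mathcal H)\asymp\mathcal R_T(\mathcal V_1)\asymp\sigma\sqrt{\frac{L\Delta}{n_\star T}}.$$

*Proof.* For the lower bound, apply Lemma 7 with lags satisfying $\omega_{j_i,i}\ge\bar\omega_i/2$.

For the upper bound, take a rule in $\mathcal V_1\supset\mathcal H$. Set $a_{-1}=a_0$, $\delta_k=a_k-a_{k-1}$, and $z^{(k)}=w^{(k)}+\eta a_{k-1}\zeta^{(k)}$. Then $\|z-w\|_T\le C\eta\sigma$, and (4) becomes
$$z^{(k+1)}=z^{(k)}-\eta a_k\big(\nabla f(w^{(k)})+r^{(k)}+\bar e^{(k)}\big)+\eta\delta_k\zeta^{(k)}.\tag{7}$$
This is (5) with $\theta_k=a_k\mathbb 1/n$ and $p=0$. For $\alpha L\le\lambda$, Lemmas 4 and 6 give
$$G^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+\frac{\eta L}T\,\mathbb E\max_{k<T}\|\zeta^{(k)}\|^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}{n_\star}.\tag{8}$$
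Choose $\eta=\sqrt{n_\star\Delta/(L\sigma^2T)}$, which satisfies $\alpha L\le\lambda$ for $T\ge T_0$. ∎

**Remark 1.** Suppose that the conditional fourth moments of the noise are at most $\kappa\sigma^4$, with $\kappa$ independent of $T$. Then
$$\mathbb E\max_{k<T}\|\zeta^{(k)}\|^2\le\Big(\sum_{k<T}\mathbb E\|\zeta^{(k)}\|^4\Big)^{1/2}\le C\sigma^2\sqrt{\kappa T}.$$
The first inequality of (8) then gives linear speedup for $\mathcal V_1$ and large $T$. So Theorem 1 relies on assuming only finite variance, as [1] does.

## 5 Convergence Analysis: Periodic Changes

### 5.1 Technical Lemmas

Put $\phi=\epsilon\sigma\Gamma_m/m$. Over window $s$, the increment of $\zeta$ splits into a part known at the start of the window and a fresh part:
$$\zeta^{((s+1)m)}-\zeta^{(sm)}=P_s+\sum_{k=sm}^{(s+1)m-1}q_{(s+1)m-1-k}^\top\mathbf e^{(k)},\qquad P_s=\sum_{j=0}^{sm-1}(q_{j+m}-q_j)^\top\mathbf e^{(sm-1-j)}.\tag{9}$$

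**Lemma 8.** For a rule in $\mathcal W_{m,\epsilon}$, define $z$ by $z^{(0)}=w^{(0)}$ and (5), where for $k$ in window $s$,
$$\theta_k=a_k\mathbb 1/n+\epsilon_sq_{(s+1)m-1-k},\qquad p^{(k)}=\epsilon_sP_s/m,\qquad\delta_k=0.$$
Then $\mathbb E\|z^{(K)}-w^{(K)}\|^2\le C\eta^2\sigma^2$ for every $K$, and $\|p\|_T\le\phi$. If $m\le T$, then also $\|\theta\|_T^2\lesssim1/n+\epsilon^2\Gamma_\infty^2/m$.

*Proof.* Let $K=sm+l$ with $0\le l\le m$. Subtracting (4) from (5) and summing gives
$$\frac{z^{(K)}-w^{(K)}}\eta=\zeta^{(K)}+\epsilon_s\Big[\zeta^{(K)}-\zeta^{(sm)}-\frac lmP_s-\sum_{k=sm}^{K-1}q_{(s+1)m-1-k}^\top\mathbf e^{(k)}\Big].$$
Earlier windows contribute no bracket, since the bracket vanishes at $l=m$ by (9).

By orthogonality of the noises, every term on the right has second moment at most $C\sigma^2$, and $\mathbb E\|P_s\|^2\le\sigma^2\Gamma_m^2$. For the last claim, at most $2T/m$ windows meet $[0,T)$, and each $q_j$ occurs at most once per window. ∎

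**Lemma 9.** Let $T\ge2$ and $1/(\eta T)\le\mu\le\min\{L,\lambda/\alpha\}$. Take $f_i(x)=\mu x^2/2$, $w^{(0)}=0$, and independent $N(0,\sigma^2)$ noises. The rule $\epsilon_s=-\epsilon\operatorname{sgn}P_s$ belongs to $\mathcal W_{m,\epsilon}$ and has
$$G\ge\phi/16-C\alpha\mu\sigma.$$

*Proof.* Since $\mathbf e^{(k)}=\mathbf g^{(k)}-\mu\mathbf x^{(k)}$, the number $P_s$ is known before time $sm$. It is a centered Gaussian with standard deviation at least $\sigma(\Gamma_m-2\sum_{j\ge sm}\|q_j\|)$. Its mean absolute value is at least $\frac34$ of its standard deviation. Also $\sum_s\sum_{j\ge sm}\|q_j\|\le C$, uniformly in $m$.

Use the sequence $z$ of Lemma 8, for which $p^{(k)}=-\epsilon|P_s|/m$. Taking expectations in (5) gives, for $K<T$,
$$\mathbb Ez^{(K)}\ge\eta\Big[\tfrac34K\phi-C\sigma-\tfrac32T(G+\|r\|_T)\Big].$$
Choose $K\in[\lfloor T/2\rfloor,T-1]$ with $\mathbb E(\mu w^{(K)})^2\le2G^2$. Then $K\ge T/3$. Lemma 8 and $1/\mu\le\eta T$ give
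$$\mathbb Ez^{(K)}\le\sqrt2\,\eta TG+C\eta\sigma.$$
By Lemma 3, $\frac32\|r\|_T\le G+C\alpha\mu\sigma$. Combining these bounds with $1/T\le c\alpha\mu$ yields $\phi/4\le4G+C\alpha\mu\sigma$. ∎

### 5.2 Main Theorem

**Theorem 2.** On every network of Section 2, for all $T\ge T_0$, $1\le m\le T$ and $0\le\epsilon\le\frac12$,
$$\mathcal R_T(\mathcal W_{m,\epsilon})\asymp\sigma\sqrt{\frac{L\Delta}{nT}}+\min\Big\{L\Delta,\ \frac{\epsilon^2\Gamma_m^2\sigma^2}{m^2}\Big\}.$$

*Proof.* Write $\rho=\sigma\sqrt{L\Delta/(nT)}$.

*Upper bound.* Let $\alpha L\le\lambda$. By Lemma 2,
$$\eta L\sigma^2\epsilon^2\Gamma_\infty^2/m\le C\alpha L\sigma\phi\le\phi^2+\eta L\sigma^2/n.$$
Lemmas 4 and 8 therefore give $G^2\lesssim\Delta/(\eta T)+\eta L\sigma^2/n+\phi^2$. With $\eta=\sqrt{n\Delta/(L\sigma^2T)}$ we obtain $\mathcal R_T\lesssim\rho+\phi^2$.

Separately, (4), Lemma 3 and smoothness give
$$G\le\sqrt{2L\Delta}+C\alpha LT\big(G+\sigma+\sqrt{L\Delta}\big).$$
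Letting $\alpha\to0$ shows that $\mathcal R_T\le2L\Delta$.

*Lower bound.* Fix $\alpha$. The class contains the constant rule, so Lemma 7 gives $\sup G^2\gtrsim\rho$. If $\eta LT<1$, Lemma 5 gives $\sup G^2\gtrsim L\Delta$. Otherwise Lemma 9 applies with $\mu=1/(\eta T)$, and
$$\phi^2\lesssim\sup G^2+C\sigma^2/T^2\le\sup G^2+\rho\lesssim\sup G^2.\qquad∎$$

**Remark 2.** Fix $\epsilon>0$ and a network in which $A$ is not doubly stochastic. By Theorem 2 and Lemma 2, the rate is $O(T^{-1/2})$ if and only if $m=\Omega(T^{1/4})$. The two terms balance asymptotically at
$$m=\epsilon\,\Gamma_\infty\big(n\sigma^2T/(L\Delta)\big)^{1/4}.$$
For fixed $m$, Lemma 9 with $\mu=L$ shows the floor on a single strongly convex instance. It persists when $T\to\infty$ and then $\alpha\to0$.

If $A$ is doubly stochastic, Theorem 2 with $m=1$ and $\epsilon=\frac12$ gives linear speedup for every rule.

## 6 Convergence Analysis: Many Changes

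A regular grid tolerates order $T^{3/4}$ changes. When the times are unrestricted, even the rate $T^{-1/2}$ survives only up to order $T^{1/2}$ changes.

**Theorem 3.** Suppose that $A$ is not doubly stochastic. For $T\ge T_0$ and integers $1\le N\le T$,
$$\mathcal R_T(\mathcal V_N)=\Theta(T^{-1/2}+N/T),$$
with constants depending only on $A,B,L,\Delta,\sigma$.

*Proof. Upper bound.* Let $\alpha L\le\lambda$, and use the sequence $z$ of (7). Put $u^{(k)}=z^{(k+1)}-z^{(k)}$, and define $b$ as in Lemma 4 with $p=0$. Lemma 3 and $T\ge T_0$ give $\|u\|_T\le C\eta(\sigma+G)$. Smoothness then gives
$$\tfrac14\|\nabla f(z)\|_T^2\le\frac\Delta{\eta T}+\tfrac34\|b\|_T^2+C\eta L(\sigma+G)^2+X,\qquad X=\frac1T\sum_{k<T}\mathbb E\,\delta_k\langle\nabla f(z^{(k)}),\zeta^{(k)}\rangle.$$

Expand $\zeta^{(k)}$. In the term containing $q_j^\top\mathbf e^{(t)}$, where $t=k-1-j$, replace $\nabla f(z^{(k)})$ by $\nabla f(z^{(t)})$. The difference has norm at most $L\sum_{l=t}^{k-1}\|u^{(l)}\|$. We also have
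$$\mathbb E\langle\nabla f(z^{(t)}),q_j^\top\mathbf e^{(t)}\rangle^2\le\sigma^2\|q_j\|^2\,\mathbb E\|\nabla f(z^{(t)})\|^2,\qquad|\delta_k|\le1,\qquad\|\delta\|_T^2\le N/T.$$
By Cauchy–Schwarz,
$$X\le\sigma\sum_j\|q_j\|\Big(\sqrt{N/T}\,\|\nabla f(z)\|_T+(j+1)L\|u\|_T\Big).$$
Use Young's inequality and (6), and absorb the small multiples of $G^2$. This gives
$$G^2\le C\big(\Delta/(\eta T)+\eta L\sigma^2+\sigma^2N/T\big).$$
Now take $\eta=\sqrt{\Delta/(L\sigma^2T)}$.

*Lower bound.* Theorem 1 supplies the term $T^{-1/2}$. This also settles the case where $N$ is below any fixed network constant, so let $N$ be large.

If $\eta LN<1$, Lemma 5 gives $G^2\gtrsim L\Delta N/T$. Otherwise apply Lemma 9 with horizon $N$, $m=1$, $\epsilon=\frac12$ and $\mu=1/(\eta N)$, and freeze the stepsize afterwards. This rule lies in $\mathcal V_N$. Over the first $N$ iterations, its root-mean-square gradient is at least $\sigma\Gamma_1/32-C\sigma/N\ge\sigma\Gamma_1/64$. Hence $G^2\gtrsim\sigma^2\Gamma_1^2N/T$, and $\Gamma_1>0$ by Lemma 2. ∎

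## 7 Examples

Both examples use the bounds
$$n_\star^{-1/2}\ge\omega_{0,i},\qquad\Gamma_m\ge\omega_{0,i}-\omega_{m,i}.$$
They also use the fact that, for $m\ge1$, no entry of $B^m$ exceeds the largest entry of $B$.

By Lemma 7, the lower bounds for one change below already hold with all lags equal to zero. That rule halves the stepsize right after the first large gradient and uses no knowledge of $A$ or $B$.

**Example 1 (no speedup on a fast-mixing network).** Let $B$ be primitive and doubly stochastic with entries at most $\frac14$, for instance $\mathbb 1\mathbb 1^\top/n$ with $n\ge4$. Let
$$A=\tfrac12B+\tfrac12\mathbb 1(1,0,\dots,0).$$
This is a static version of the pull matrices in [6, Section 3]. Here $c=1$, $\omega_{0,1}\ge\frac12$, and $\omega_{m,1}\le\frac14$ for $m\ge1$. Thus $n_\star\le4$ and $\Gamma_m\ge\frac14$.

One halving therefore raises the worst-case error from order $\sigma\sqrt{L\Delta/(nT)}$ to at least order $\sigma\sqrt{L\Delta/T}$.

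**Example 2 (exponential loss with degree weights).** For $n\ge6$, take the digraph on $\{1,\dots,n\}$ with self-loops and the edges $i\to i+2$ and $i+1\to i$. Let $A$ average uniformly over in-neighbors, and let $B$ split uniformly over out-neighbors. With $F_i$ the Fibonacci numbers, we claim that
$$\min\{n_\star^{-1/2},\ \Gamma_m\}\ge\frac{F_n}{459\,n^2}\qquad\text{for all }m\ge1.$$

*Proof.* Let $u_i$ be $\pi_{B,i}$ divided by the out-degree of $i$, and put $u_0=0$. Flow balance across the cut between $i$ and $i+1$ gives $u_{i+1}=u_i+u_{i-1}$ for $i\le n-2$, and $u_n=u_{n-2}$. Therefore
$$\pi_B=Z^{-1}(2F_1,3F_2,\dots,3F_{n-2},2F_{n-1},2F_{n-2})^\top,\qquad2F_n\le Z\le3F_{n+2}.$$
The map $i\mapsto n+1-i$ reverses all edges, so $\pi_{A,i}=\pi_{B,n+1-i}$. Since $F_iF_{n+1-i}\le F_n$, we get $c\le9n^2/(4F_n)$.

The entry $\pi_{A,2}$ exceeds every other entry of $\pi_A$ by at least
$$(2F_{n-1}-3F_{n-2})/Z=F_{n-5}/Z\ge1/102,$$
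where we used $F_{n+2}\le34F_{n-5}$. The second column of $B^m$ is a probability vector with entries at most $\frac12$. Hence
$$\omega_{0,2}\ge\omega_{0,2}-\omega_{m,2}\ge\frac1{204c}\ge\frac{F_n}{459n^2}.\qquad∎$$

On this digraph, for $T\ge T_0$, a constant stepsize achieves linear speedup. Allowing a single halving multiplies the worst-case error by a factor exponential in $n$, however $\alpha$ is tuned.
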